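# Sharp Glivenko–Cantelli rates from almost sure rates on closed sets

Claude

*Autonomous unpublished manuscript*

Suppose that random probability measures approach a fixed distribution at an almost sure rate $r_\nu$ on each closed set separately. No independence, stationarity or moment condition is assumed. We show that the same rate then holds for every bounded $\ell^2$-valued Borel function, and use this to determine which uniform rates follow. For the uniform distribution on $[0,1]^d$, $d\ge2$, and nonincreasing null sequences $r_\nu,s_\nu$, the rate $s_\nu$ is guaranteed over convex sets, or over half-spaces, if and only if $\sum(r_\nu^2-r_{\nu+1}^2)s_\nu^{-d-1}<\infty$. There are similar exact tests for Kantorovich distances with cost $|x-y|^\alpha$, where $0<\alpha\le1$ and $\alpha<d/2$, and for intervals when $r_\nu/s_\nu$ decreases to $0$. For any bicompact class of continuity sets in a compact metric space, taken together with the interiors of its members, the guaranteed rates are characterized by a bracketing condition. At the rate of the iterated logarithm, the lower bounds on the cube are attained by empirical measures.

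Keywords: Glivenko–Cantelli theorem, random measures, hypo-convergence, rates of convergence, Grothendieck's theorem.

## 1. Introduction and problem setting

Let $P$ be a Borel probability measure on a separable metric space $E$, and let $\{P^\nu,\nu\in\mathbb N\}$ be random probability measures on $E$, defined on a probability space $(\Omega,\mathscr A,\mu)$.

For locally compact $E$, Salinetti and Wets [20, theorem 4.1] start from the sole hypothesis that $P^\nu(F)\to P(F)$ almost surely (a.s.) for each closed set $F$. They prove that, off a single null set, the restrictions of the $P^\nu$ to the closed sets hypo-converge, which amounts to narrow convergence. Uniform convergence on bicompact classes of continuity sets follows. Their main example of a bicompact class is the class of convex sets.

We ask how much of a *rate* survives this passage from single sets to classes. Given numbers $r_\nu>0$, the hypothesis becomes
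$$
P^\nu(F)-P(F)=O(r_\nu)\quad\text{a.s., for each closed set }F. \tag{1.1}
$$
The null set may depend on $F$. The implied constant may depend on $F$ and $\omega$, and need not have any moments. Let $\Delta(Q)$ measure the discrepancy between a probability measure $Q$ and $P$. We say that the rate $s_\nu$ is *guaranteed* for $\Delta$ if
$$
\Delta(P^\nu)=O(s_\nu)\quad\text{a.s.}
$$
for every sequence of random probability measures that satisfies (1.1).

Take $P$ uniform on $[0,1]^d$, and let $r_\nu$ and $s_\nu$ be nonincreasing null sequences. We prove that $s_\nu$ is guaranteed if and only if
$$
\sum_\nu \frac{r_\nu^2-r_{\nu+1}^2}{s_\nu^{\,p}}<\infty .
$$
Here $p=d+1$ for the discrepancy over convex sets or over half-spaces, when $d\ge2$. For the Kantorovich distance with cost $|x-y|^\alpha$, which metrizes the hypo-convergence in [20], $p=d/\alpha$, provided $0<\alpha\le1$ and $\alpha<d/2$. Intervals obey a different test, given in section 4.

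For example, if (1.1) holds with $r_\nu=(\log\log\nu/\nu)^{1/2}$, the results read as follows.

| Discrepancy | $s_\nu$ | Guaranteed if and only if |
|---|---|---|
| intervals or half-lines, $d=1$ | $\nu^{-1/2}\log\nu\,(\log\log\nu)^\beta$ | $\beta>1$ |
| convex sets or half-spaces, $d\ge2$ | $\big(\nu^{-1}\log\nu\,(\log\log\nu)^\beta\big)^{1/(d+1)}$ | $\beta>2$ |
| Kantorovich distance, $\alpha=1$, $d\ge3$ | $\big(\nu^{-1}\log\nu\,(\log\log\nu)^\beta\big)^{1/d}$ | $\beta>2$ |

In each row the counterexample is the sequence of empirical measures of uniformly distributed observations. These observations satisfy the classical law of the iterated logarithm, with the classical constant, for every bounded Borel function. For independent observations, by contrast, the rate $r_\nu$ itself holds uniformly over half-spaces [9].

The qualitative theory is well developed. For the step from narrow to uniform convergence, see [3,13,18]. Berti, Pratelli and Rigo [2] treat a.s. narrow convergence in more general spaces. Van Handel [22, corollary 1.4] derives uniform convergence from a.s. convergence on each Borel set, for bounded separable universal Glivenko–Cantelli classes. These results give no rate under (1.1). The rate theorems that we know of, such as [5,8,10], rest on independence or on mixing, which supplies variance estimates.

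Our upper bounds come from the fact that (1.1) already contains a quadratic estimate (theorem 3.3). Its proof draws on three classical sources:

- Dieudonné's boundedness theorem for nonrandom measures [6];
- the boundedness of $L^0$-valued measures, due to Talagrand [21] and Kalton, Peck and Roberts [11], and to Drewnowski [7] in the vector case;
- the factorization theorems of Nikishin [15], Maurey [14] and Grothendieck (see [16]).

The closest applications of these tools that we know are Radchenko's Besov regularity of a single stochastic measure [17], and Bennett's Rademacher–Menshov theorem for series that converge unconditionally in measure [1]. What is added here is the control of a whole sequence from closed sets alone, and the exact tests with their matching examples.

Section 2 collects elementary facts. Section 3 proves the quadratic estimate and shows that it accounts for all the guaranteed rates on a bicompact class. The tests and the examples are in section 4.

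## 2. Preliminaries

We write $Q(f)$ for $\int f\,dQ$, $|\cdot|$ for the Euclidean norm, and $\mathbb E$ for expectation.

Let $E$ be compact. As in [20], a class $\mathscr C$ of closed sets is *bicompact* if it is compact for set-convergence and if $C_n\to C$ in $\mathscr C$ implies $E\setminus\operatorname{int}C_n\to E\setminus\operatorname{int}C$. For a finite measure $\rho$, let $\operatorname{cont}\rho$ be the algebra of Borel sets with $\rho$-null boundary. For a nonempty class $\mathscr C\subset\operatorname{cont}P$ of closed sets, put
$$
\Delta_{\mathscr C}(Q)=\sup_{C\in\mathscr C}\max\{Q(C)-P(C),\ P(C)-Q(\operatorname{int}C)\}.
$$
This is the supremum of $|Q-P|$ over the members of $\mathscr C$ and their interiors. In particular,
$$
\Delta_{\mathscr C}\big(P+\theta(Q-P)\big)=\theta\,\Delta_{\mathscr C}(Q),\qquad 0\le\theta\le1. \tag{2.1}
$$

PROPOSITION 2.1

If $E$ is compact and $\mathscr C\subset\operatorname{cont}P$ is bicompact, then $\Delta_{\mathscr C}$ is upper semicontinuous for narrow convergence.

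*Proof*

Let $Q_n\to Q$ narrowly and $C_n\in\mathscr C$. Along a subsequence, $C_n\to C\in\mathscr C$. Whenever closed sets $F_n$ converge to $F$, we have $\limsup Q_n(F_n)\le Q(F)$ [20, section 3]. By bicompactness,
$$
\limsup Q_n(C_n)\le Q(C),\qquad \liminf Q_n(\operatorname{int}C_n)\ge Q(\operatorname{int}C).
$$
For the constant sequence $P$, the same inequalities give $P(C_n)\to P(C)$. The assertion follows. □

PROPOSITION 2.2

(i) Let $v_0,\dots,v_n$ belong to a normed space, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{0,1\}$. With probability at least $1/2$,
$$
\Big\|v_0+\sum_{i\ge1}\xi_iv_i\Big\|\ge\tfrac12\max_{i\ge1}\|v_i\| .
$$

(ii) Let $S=\sum_{i\le n}\varepsilon_ix_i$, where the $x_i$ are real and the $\varepsilon_i$ are independent signs with $|\mathbb E\varepsilon_i|\le1/2$. With probability at least $1/50$, $|S|\ge\frac12(\mathbb ES^2)^{1/2}$.

*Proof*

For (i), condition on all the coefficients except that of a longest $v_i$. The two remaining values of the sum differ by $v_i$.

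For (ii), the centered summands $Y_i$ satisfy $Y_i^2\le\frac94x_i^2\le3\mathbb EY_i^2$. Their sum $Y$ therefore satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$, and so $\mathbb ES^4\le24(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives the lower bound $(3/4)^2/24>1/50$. □

## 3. Rates on closed sets and uniform rates for random measures

In this section the $r_\nu$ are arbitrary positive numbers. Set
$$
\sigma^\nu=(P^\nu-P)/r_\nu,\qquad \sigma^*(\varphi)=\sup_\nu|\sigma^\nu(\varphi)|,
$$
where $\varphi$ is a Borel set or a bounded Borel function with values in some $\mathbb R^m$. Let
$$
\rho=P+\sum_\nu2^{-\nu}\,\mathbb EP^\nu .
$$
We have $\sigma^\nu(E)=0$, and a $\rho$-null set is a.s. null for every $|\sigma^\nu|$. Under (1.1), therefore, $\sigma^*(B)<\infty$ a.s. whenever $B$ differs from a closed or an open set by a $\rho$-null set. This applies to every $B\in\operatorname{cont}\rho$.

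The first step follows the pattern of the boundedness theorems in [7,11,21]. They do not apply directly, because $B\mapsto(\sigma^\nu(B))_\nu$ is not known to be a countably additive measure with values in $L^0(\ell^\infty)$.

PROPOSITION 3.1

If (1.1) holds, then $\displaystyle\lim_{t\to\infty}\ \sup_{B\in\operatorname{cont}\rho}\mu\{\sigma^*(B)>t\}=0$.

*Proof*

Suppose not. Then there is $\epsilon>0$ such that, for every $t$, some $B\in\operatorname{cont}\rho$ has $\mu\{\sigma^*(B)>t\}>4\epsilon$. All partitions below are finite, with cells in $\operatorname{cont}\rho$. We first establish the following claim.

> Given $n$, $t>0$ and a partition $\pi_0$, there is a refinement of $\pi_0$ in which, with probability at least $\epsilon$, at least $n$ cells $A$ satisfy $\sigma^*(A)\ge t$.

Fix an integer $L\ge n/\epsilon$. Given $\pi_{l-1}$, with $1\le l\le L$, choose $u\ge2^Lt$ and then $B\in\operatorname{cont}\rho$ so that the event
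$$
\Omega_l=\Big\{\max_{A\in\pi_{l-1}}\sigma^*(A)\le u,\quad \sigma^*(B)>2u\,\#\pi_{l-1}\Big\}
$$
has probability at least $2\epsilon$. Obtain $\pi_l$ by splitting every cell along $B$.

Call a cell $A$ of $\pi_l$ *heavy* if $\sigma^*(A)\ge2^{L-l}t$. Every heavy cell of $\pi_{l-1}$ contains a heavy cell of $\pi_l$. On $\Omega_l$, some $A\in\pi_{l-1}$ has $\sigma^*(A\cap B)>2u$, and hence $\sigma^*(A\setminus B)>u$. That cell contains two heavy cells. Thus $\pi_L$ has at least $Z=\sum_l1_{\Omega_l}$ heavy cells. Since $Z\le L$ and $\mathbb EZ\ge2\epsilon L$, we have $\mu\{Z\ge\epsilon L\}\ge\epsilon$. This proves the claim.

We now build a random set that contradicts (1.1). Start with $\pi^0=\{E\}$ and $N_0=1$. Once $N_k$ is chosen, write
$$
R_k=\sum_{\nu\le N_k}2/r_\nu,\qquad \|B\|_k=\max_{\nu\le N_k}|\sigma^\nu(B)| .
$$
At stage $k\ge1$, put $\delta_k=2^{-k-2}/(1+R_{k-1})$ and take $n_k$ with $(1-2\delta_k)^{n_k/2}\le1/2$. By the claim, there are a refinement $\pi^k$ of $\pi^{k-1}$ and an integer $N_k>N_{k-1}$ such that
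$$
\mu\{\text{at least }n_k\text{ cells }A\in\pi^k\text{ have }\|A\|_k\ge4k\}\ge\epsilon/2. \tag{3.1}
$$

On an auxiliary probability space, *mark* each cell of $\pi^k$ with probability $2\delta_k$, and *keep* each marked cell with probability $1/2$, all independently. Let $G_k$ be the union of the cells kept at stage $k$, and let $G=\bigcup_kG_k$. For every auxiliary outcome, $G$ differs by a $\rho$-null set from the union of the interiors of the kept cells, so $\sigma^*(G)<\infty$ $\mu$-a.s. Each $\sigma^\nu(G)=\lim_k\sigma^\nu(G_1\cup\dots\cup G_k)$ is jointly measurable. By Fubini's theorem, $\sigma^*(G)$ is a.s. finite on the product space.

Fix $k$, a point $\omega$ of the event in (3.1), and $n_k$ of the cells described there. Let $H=G_1\cup\dots\cup G_{k-1}$, which is a union of cells of $\pi^k$. Each cell lies in $H$ with probability at most $\sum_i\delta_i\le1/4$. Hence each of the following has probability at least $1/2$, conditionally on the preceding ones.

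1. At least half of the $n_k$ cells are disjoint from $H$, by Markov's inequality.
2. One of those cells is marked at stage $k$, by the choice of $n_k$.
3. $\|H\cup G_k\|_k\ge2k$, by proposition 2.2(i), given $H$ and the marks.

So $\|H\cup G_k\|_k\ge2k$ with probability at least $\epsilon/16$ on the product space. The later stages contribute
$$
\|G\setminus(H\cup G_k)\|_k\le\sum_{\nu\le N_k}\sum_{i>k}|\sigma^\nu|(G_i),
$$
and the right side has expectation at most $R_k\sum_{i>k}\delta_i\le1$. It follows that $\sigma^*(G)\ge k$ with probability at least $\epsilon/16-1/k$, for every $k$. This contradicts the a.s. finiteness of $\sigma^*(G)$. □

The next proof combines a contraction principle, as in [19], with Nikishin's exhaustion argument [15].

PROPOSITION 3.2

Suppose that (1.1) holds, and let $\epsilon>0$. There are $R<\infty$ and an event $\Omega_0$ with $\mu(\Omega_0)\ge1-\epsilon$ such that
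$$
\mathbb E\big[1_{\Omega_0}\,\sigma^*(f)^{1/2}\big]\le2\sqrt R\quad\text{for every Borel }f:E\to[-1,1].
$$

*Proof*

First let $f=\sum_ix_i1_{A_i}$, where the $A_i\in\operatorname{cont}\rho$ form a finite partition and $|x_i|\le1/2$. Take independent signs $\varepsilon_i$ with means $x_i$, and let $B$ be the union of the $A_i$ with $\varepsilon_i=1$. Then $2\sigma^\nu(B)=\sum_i\varepsilon_i\sigma^\nu(A_i)$ has mean $\sigma^\nu(f)$. By proposition 2.2(ii) and Fubini's theorem,
$$
\mu\{\sigma^*(f)>4t\}\le50\sup_{B\in\operatorname{cont}\rho}\mu\{\sigma^*(B)>t\}. \tag{3.2}
$$

Any Borel $f$ with $|f|\le1/2$ is an $L^1(\rho)$-limit of such functions $f_n$. Indeed, bounded continuous functions are dense in $L^1(\rho)$, and all but countably many level sets of a continuous function are in $\operatorname{cont}\rho$. Along a subsequence, $\sigma^\nu(f_n)\to\sigma^\nu(f)$ a.s. for all $\nu$, so that $\sigma^*(f)\le\liminf\sigma^*(f_n)$. Thus (3.2) extends to $f$. By proposition 3.1 we may choose $R$ with
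$$
\mu\{\sigma^*(f)\ge R\}\le\epsilon/2\quad\text{whenever }|f|\le1. \tag{3.3}
$$

Call an event $D$ of positive probability *bad* if, for some $f$ with $|f|\le1$, we have $\sigma^*(f)\ge R/\mu(D)$ on $D$. Take a maximal disjoint family of bad events $D_i$, with corresponding functions $f_i$. The family is countable. For independent fair signs, the function $g=\sum_{i\le n}\varepsilon_i\mu(D_i)f_i$ is bounded by $1$. At almost every point of $\bigcup_{i\le n}D_i$, proposition 2.2(i) in $\ell^\infty$ gives $\sigma^*(g)\ge R$ with probability at least $1/2$. By (3.3), $\mu(\bigcup_iD_i)\le\epsilon$.

Let $\Omega_0$ be the complement of this union. Maximality implies that $\mu(\Omega_0\cap\{\sigma^*(f)>t\})\le R/t$ for all $t>0$ and $|f|\le1$. Integrating this bound gives the result. □

The passage to vector-valued functions uses the truncation argument familiar from proofs of Grothendieck's theorem; see [14,16].

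THEOREM 3.3

If (1.1) holds, then
$$
\lim_{t\to\infty}\ \sup_\varphi\ \mu\{\sigma^*(\varphi)>t\}=0, \tag{3.4}
$$
where the supremum is over all $m$ and all Borel $\varphi:E\to\mathbb R^m$ with $|\varphi|\le1$. Consequently, for Borel functions $f_i$ such that $\sum_if_i^2$ is bounded,
$$
\sup_\nu\ r_\nu^{-2}\sum_{i=1}^\infty\big(P^\nu(f_i)-P(f_i)\big)^2<\infty\quad\text{a.s.} \tag{3.5}
$$

*Proof*

Take $\epsilon$, $R$ and $\Omega_0$ as in proposition 3.2, and let
$$
K_N=\sup_\varphi\ \mathbb E\Big[1_{\Omega_0}\max_{\nu\le N}|\sigma^\nu(\varphi)|^{1/2}\Big].
$$
This is finite because $|\sigma^\nu(\varphi)|\le2/r_\nu$.

Fix $\varphi$, and let $\mathbb E_\varepsilon$ denote the average over $\varepsilon\in\{-1,1\}^m$. With $M=10^5$, split $g_\varepsilon=\langle\varepsilon,\varphi\rangle$ into
$$
g'_\varepsilon=g_\varepsilon1_{\{|g_\varepsilon|\le M\}},\qquad g''_\varepsilon=g_\varepsilon-g'_\varepsilon .
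$$
The function $\psi=(2^{-m/2}g''_\varepsilon)_\varepsilon$ takes values in $\mathbb R^{2^m}$ and satisfies $|\psi|^2\le\mathbb E_\varepsilon g_\varepsilon^4/M^2\le3/M^2$. Proposition 2.2(ii) and Jensen's inequality give, for every $\nu$,
$$
|\sigma^\nu(\varphi)|^{1/2}\le100\,\mathbb E_\varepsilon|\sigma^\nu(g_\varepsilon)|^{1/2}
\le100\,\mathbb E_\varepsilon\,\sigma^*(g'_\varepsilon)^{1/2}+100\,|\sigma^\nu(\psi)|^{1/2}.
$$
Hence
$$
K_N\le200\sqrt{MR}+100(\sqrt3/M)^{1/2}K_N\le200\sqrt{MR}+\tfrac12K_N .
$$
Letting $N\to\infty$, we get $\mu\{\sigma^*(\varphi)>t\}\le\epsilon+400\sqrt{MR/t}$, which proves (3.4).

For (3.5), the random variables $\sigma^*((f_1,\dots,f_m))$ increase with $m$ and are bounded in probability. Their limit is therefore a.s. finite. □

For a bicompact class, (3.4) accounts for every guaranteed rate.

THEOREM 3.4

Let $E$ be compact, let $\mathscr C\subset\operatorname{cont}P$ be nonempty and bicompact, and let $r_\nu,s_\nu>0$. The rate $s_\nu$ is guaranteed for $\Delta_{\mathscr C}$ if and only if there is $M<\infty$ with the following property.

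For every $N$ there are $m$ and a continuous $\varphi:E\to\mathbb R^m$ with $|\varphi|\le1$ such that, for each $\nu\le N$ and $C\in\mathscr C$,
$$
l\circ\varphi\le1_{\operatorname{int}C}\le1_C\le u\circ\varphi,\qquad P(u\circ\varphi-l\circ\varphi)\le Ms_\nu,
$$
for some affine functions $l,u$ on $\mathbb R^m$ whose gradients have norm at most $Ms_\nu/r_\nu$.

*Proof*

Such brackets imply
$$
\Delta_{\mathscr C}(Q)\le Ms_\nu\big(1+|(Q-P)(\varphi)|/r_\nu\big)\quad\text{for all }Q\text{ and }\nu\le N. \tag{3.6}
$$
Conversely, (3.6) gives, for each $C\in\mathscr C$,
$$
\sup_Q\ \min_{|v|\le Ms_\nu/r_\nu}\big[Q(C)-P(C)-\langle v,(Q-P)(\varphi)\rangle\big]\le Ms_\nu .
$$
The expression is affine in each variable and continuous in $v$, which ranges over a compact convex set. The minimax theorem provides $v$ with $1_C\le P(C)+Ms_\nu+\langle v,\varphi-P(\varphi)\rangle$. The lower bracket is obtained in the same way. Up to a factor $2$ in $M$, we may thus replace the brackets by (3.6).

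Suppose that, for one $M$ and every $N$, some $\varphi$ satisfies (3.6). By (3.4), the increasing sequence $\max_{\nu\le N}\Delta_{\mathscr C}(P^\nu)/s_\nu$ is then bounded in probability. So $s_\nu$ is guaranteed.

Now suppose that no $M$ works. Given $k$ and an integer $N_{k-1}$, starting from $N_0=0$, choose $M\ge2^k$ with $Ms_\nu>1$ for $\nu\le N_{k-1}$. There is $N_k>N_{k-1}$ such that (3.6), with $M^2$ in place of $M$ and $N=N_k$, fails for every continuous $\varphi$ with $|\varphi|\le1$. The set
$$
\mathscr Q=\{(\nu,Q):\nu\le N_k,\ \Delta_{\mathscr C}(Q)\ge Ms_\nu\}
$$
is compact by proposition 2.1. Since $\Delta_{\mathscr C}\le1$, we have $\nu>N_{k-1}$ on $\mathscr Q$.

The continuous functions $\Psi_\varphi(\nu,Q)=|(Q-P)(\varphi)|^2/r_\nu^2$ form a convex set, because
$$
\theta\Psi_{\varphi_1}+(1-\theta)\Psi_{\varphi_2}=\Psi_{(\sqrt\theta\,\varphi_1,\ \sqrt{1-\theta}\,\varphi_2)} .
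$$
Each of them is at most $M^{-2}$ somewhere on $\mathscr Q$. To see this, take a pair $(\nu,Q)$ at which the inequality fails, put $y=|(Q-P)(\varphi)|/r_\nu$, replace $Q$ by $P+(Q-P)/(M(1+y))$, and use (2.1).

Separate this convex set from the open convex set of continuous functions that exceed $M^{-2}$ everywhere on $\mathscr Q$. The separating functional is positive, and after normalization it is the law of a random element $(\tau_k,Q_k)$ of $\mathscr Q$. For continuous $f$ with $|f|\le1$,
$$
\mathbb E\big[(Q_k(f)-P(f))^2/r_{\tau_k}^2\big]\le M^{-2}\le4^{-k}.
$$
By dominated convergence, this also holds for indicators of closed sets.

Take these pairs independent. Set $P^{\tau_k}=Q_k$ for each $k$, and $P^\nu=P$ for all other $\nu$. Summing the last display over $k$ gives (1.1), while $\Delta_{\mathscr C}(P^{\tau_k})\ge2^ks_{\tau_k}$ for every $k$. □

## 4. Glivenko–Cantelli rates

From now on $E=[0,1]^d$, $P$ is uniform, and $r_\nu,s_\nu$ are positive nonincreasing null sequences. We consider discrepancies $\Delta(Q)=\sup_w|Q(w)-P(w)|$ for three families of *test functions* $w$:

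- for $\Delta_{\rm conv}$, the indicators of closed convex subsets of $E$;
- for $\Delta_{\rm half}$, the indicators of closed half-spaces;
- for the Kantorovich distance $W_\alpha$, $0<\alpha\le1$, the functions with $|w(x)-w(y)|\le|x-y|^\alpha$.

We treat three cases.

**(A)** $d\ge2$, and $\Delta$ is $\Delta_{\rm conv}$ or $\Delta_{\rm half}$. Put $\alpha=1$, $\kappa=(d-1)/2$, $p=d+1$.

**(B)** $\Delta=W_\alpha$ with $\alpha<d/2$. Put $\kappa=d/2-\alpha$, $p=d/\alpha$.

**(C)** $d=1$, $\Delta$ is $\Delta_{\rm conv}$ or $\Delta_{\rm half}$, and $q_\nu=r_\nu/s_\nu$ is a nonincreasing null sequence. Put $\alpha=1$, $\kappa=0$.

In (A) and (B) we have $\kappa>0$ and $\alpha p=2(\alpha+\kappa)$. The *test series* is
$$
\sum_\nu\frac{r_\nu^2-r_{\nu+1}^2}{s_\nu^{\,p}}\ \text{ in (A) and (B)},\qquad
\sum_\nu(q_\nu^2-q_{\nu+1}^2)\log^2\frac1{s_\nu}\ \text{ in (C)}. \tag{4.1}
$$
It is convenient to condense it. For $j\ge1$, put
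$$
\begin{aligned}
\nu_j&=\min\{\nu:s_\nu\le2^{-j\alpha}\}, & a_j&=2^{j\alpha p}\,r_{\nu_j}^2 &&\text{in (A) and (B)},\\
\nu_j&=\min\{\nu:s_\nu\le2^{-2^j}\}, & a_j&=4^j\,q_{\nu_j}^2 &&\text{in (C)}.
\end{aligned}
$$
Write $r_{\nu_j}^2$, or $q_{\nu_j}^2$, as a telescoping sum over $\nu\ge\nu_j$, and interchange the summations. This shows that (4.1) converges if and only if $\sum_ja_j<\infty$.

Below, $c$ and $c'$ are positive constants that depend only on $d$ and $\alpha$ and may change from line to line. Let $\mathscr D_i$ be the partition of $E$ into dyadic cubes of side $2^{-i}$, and let
$$
S_i(Q)=\Big(\sum_{A\in\mathscr D_i}(Q(A)-P(A))^2\Big)^{1/2}.
$$
The following multiscale estimate is of a standard kind; compare [8,10].

PROPOSITION 4.1

In all three cases, for every probability measure $Q$ and every $j\ge1$,
$$
\Delta(Q)\le c\Big(2^{-j\alpha}+\sum_{i=1}^j2^{i\kappa}S_i(Q)\Big).
$$

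*Proof*

Let $C\subset E$ be convex. For $\delta\le\sqrt d$, the $\delta$-neighborhood of its boundary in $\mathbb R^d$ has volume at most $c\delta$. So at most $c2^{i(d-1)}$ cubes of $\mathscr D_i$ meet both $C$ and $E\setminus C$.

Let $C^-$ be the union of the cubes of $\mathscr D_j$ contained in $C$, and $C^+$ the union of those that meet $C$. Then $C^-\subset C\subset C^+$ and $P(C^+\setminus C^-)\le c2^{-j}$. Decompose $C^-$ into maximal dyadic cubes. One of level $i\ge1$ has a parent that meets both $C$ and $E\setminus C$, so there are at most $c2^{i(d-1)}$ of that level. Since $Q(E)=P(E)$, the Cauchy–Schwarz inequality gives
$$
|Q(C^-)-P(C^-)|\le c\sum_{i=1}^j2^{i(d-1)/2}S_i(Q).
$$
The same argument applies to $E\setminus C^+$. This proves the bound for $\Delta_{\rm conv}$, and hence for $\Delta_{\rm half}$.

For $W_\alpha$, let $w$ be a test function, and let $w_i$ be equal, on each cube of $\mathscr D_i$, to the value of $w$ at its center. Then $w_0$ is constant, $|w-w_j|\le c2^{-j\alpha}$, and
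$$
|(Q-P)(w_i-w_{i-1})|\le c\,2^{-i\alpha}2^{id/2}S_i(Q).
$$
Summing over $i\le j$ completes the proof. □

For the lower bounds we need random changes of $P$ that some test function detects but no fixed function does. A *perturbation* is a random pair $(h,w)$ of jointly measurable functions such that
$$
|h|\le1,\qquad P(h)=0,\qquad w\text{ is a test function with }|w|\le1 .
$$
Thus $(1+h)P$ is a random probability measure. For half-spaces we use ridge functions, and the Fourier computation is that of the ridgelet Parseval identity [4].

PROPOSITION 4.2

In cases (A) and (B) there are $j_0$ and perturbations $(h_j,w_j)$, $j\ge j_0$, such that
$$
|P(w_jh_j)|\ge c'2^{-j\alpha},\qquad \sum_{j\ge j_0}2^{j\alpha p}\,\mathbb E\big[P(fh_j)^2\big]\le c\,P(f^2)
$$
for every bounded Borel $f$.

*Proof*

*Case (B).* Here $\alpha p=d$. For $A\in\mathscr D_j$, let $H_A$ equal $1$ and $-1$ on the two halves of $A$ cut by the first coordinate, and $0$ off $A$. Put $h_j=\sum_{A\in\mathscr D_j}\varepsilon_AH_A$, with independent fair signs. The functions $2^{jd/2}H_A$, over all $j$ and $A\in\mathscr D_j$, are orthonormal. So the second inequality is Bessel's inequality.

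Let $Z_j$ be the union of the boundaries of the cubes of $\mathscr D_{j+1}$, and put
$$
w_j=\tfrac12\,h_j\operatorname{dist}(\cdot,Z_j)^\alpha .
$$
This is a test function, because $h_j$ is constant on each of those cubes and a segment joining two of them meets $Z_j$. By scaling, $P(w_jh_j)=c'2^{-j\alpha}$.

*Case (A).* Move the origin to the center of $E$, and let $B$ be the inscribed ball. Choose a smooth function $\chi$ supported in $(-1,1)$ such that $\chi^{(d-1)}(0)\ne0$ and $g=\chi^{(d)}$ is bounded by $1$. Then
$$
\int g=0,\qquad \gamma:=\int_0^1g\ne0,\qquad |\hat g(u)|\le c\min(|u|^d,1).
$$
Let $\theta$ be uniform on the unit sphere, and let $t$ be independent of $\theta$ and uniform on $[-1/4,1/4]$. A bar denotes the average over $B$. For $j\ge3$, put
$$
G_j(x)=g\big(2^j(\langle\theta,x\rangle-t)\big),\qquad h_j=\tfrac12\,1_B\,(G_j-\overline{G_j}),\qquad w_j=1_{\{\langle\theta,x\rangle\ge t\}} .
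$$
The volume $V(u)$ of the section $B\cap\{\langle\theta,x\rangle=u\}$ does not depend on $\theta$, and it is positive and Lipschitz on $[-3/8,3/8]$. Hence, uniformly in $\theta$ and $t$,
$$
\int_BG_j=O(4^{-j}),\qquad \int_Bw_jG_j=2^{-j}\gamma V(t)+O(4^{-j}).
$$
This gives the first inequality for large $j$.

For the second, let $f_0=1_B(f-\bar f)$. Then $\int f_0^2\le P(f^2)$ and $P(fh_j)=\frac12\int f_0G_j$. As a function of $t\in\mathbb R$, the last integral has a Fourier transform of modulus $2^{-j}|\hat g(2^{-j}u)|\,|\hat f_0(u\theta)|$. Plancherel's theorem and polar coordinates give
$$
2^{j(d+1)}\,\mathbb E\big[P(fh_j)^2\big]\le c\int_{\mathbb R^d}\frac{|\hat g(2^{-j}|\xi|)|^2}{(2^{-j}|\xi|)^{d-1}}\,|\hat f_0(\xi)|^2\,d\xi .
$$
With $u=2^{-j}|\xi|$, the fraction is at most $c\min(u^{d+1},u^{1-d})$. Since $d\ge2$, its sum over $j$ is bounded uniformly in $\xi$. Another use of Plancherel's theorem completes the proof. □

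We next choose the scale at random as well. In case (C), the perturbation is a block of the conjugate Dirichlet kernel, in the manner of Menshov's examples for orthogonal series [12].

PROPOSITION 4.3

In case (A), (B) or (C), suppose that the series (4.1) diverges. Then for all $M,\eta>0$ and $N$ there are a perturbation $(h,w)$ and a bounded random integer $\tau>N$ such that
$$
|P(wh)|\ge Ms_\tau,\qquad \mathbb E\big[P(fh)^2/r_\tau^2\big]\le\eta\,P(f^2)
$$
for every bounded Borel $f$.

*Proof*

Let $J$ be a finite set of large integers, and put $T=\sum_{j\in J}a_j$. Both $\min J$ and $T$ can be made as large as we wish. Choose $j\in J$ with probability $a_j/T$, independently of the other random choices, and put $\tau=\nu_j$. Then $\tau>N$ if $\min J$ is large.

*Cases (A) and (B).* Before choosing $J$, fix an integer $i\ge0$ with $c'2^{i\alpha}\ge M$, where $c'$ is the constant of proposition 4.2. Take $(h,w)=(h_{j-i},w_{j-i})$. Then $|P(wh)|\ge M2^{-j\alpha}\ge Ms_\tau$, and
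$$
\mathbb E\big[P(fh)^2/r_\tau^2\big]=\frac1T\sum_{j\in J}2^{j\alpha p}\,\mathbb E\big[P(fh_{j-i})^2\big]\le\frac{c\,2^{i\alpha p}}{T}P(f^2).
$$

*Case (C).* Let $I_j$ be the set of odd integers in $(2^{2^{j-1}},2^{2^j}]$. With $t$ uniform on $[0,1]$, put
$$
g_j(x)=\sum_{n\in I_j}\sin2\pi n(x-t),\qquad \Lambda_j=\int_t^{t+1/2}g_j=\sum_{n\in I_j}\frac1{\pi n}\ge c'2^j .
$$
The function $x\mapsto\int_0^xg_j$ has period $1$. At one of the points $t$ and $t+1/2$, reduced modulo $1$, its modulus is therefore at least $\Lambda_j/2$. Call that point $z$, and take
$$
w=1_{[0,z]},\qquad h=2Ms_{\nu_j}\,g_j/\Lambda_j .
$$
Then $P(h)=0$ and $|P(wh)|\ge Ms_\tau$. Since $s_{\nu_j}\#I_j\le1$, we have $|h|\le2M/\Lambda_j\le1$ when $\min J$ is large.

In terms of Fourier coefficients, $\mathbb E[P(fg_j)^2]=\frac12\sum_{n\in I_j}|\hat f(n)|^2$. The sets $I_j$ are disjoint, so
$$
\mathbb E\big[P(fh)^2/r_\tau^2\big]=\frac{4M^2}T\sum_{j\in J}\frac{4^j}{\Lambda_j^2}\,\mathbb E\big[P(fg_j)^2\big]\le\frac{cM^2}TP(f^2).
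$$

In each case it remains to take $T$ large. □

THEOREM 4.4

Let $P$ be uniform on $[0,1]^d$, and let $r_\nu,s_\nu$ be positive nonincreasing null sequences. In each of the cases (A), (B) and (C), the rate $s_\nu$ is guaranteed for $\Delta$ if and only if the series (4.1) converges.

If it diverges, there are random probability measures such that
$$
P^\nu(f)-P(f)=o(r_\nu)\quad\text{a.s., for each bounded Borel }f,
$$
while $\limsup_\nu\Delta(P^\nu)/s_\nu=\infty$ a.s.

*Proof*

Suppose that $\sum_ja_j<\infty$ and that (1.1) holds. For a summable sequence $b_i>0$, apply (3.5) to the functions $\sqrt{b_i}\,1_A$, with $A\in\mathscr D_i$ and $i\ge1$. This gives an a.s. finite random variable $K$ with
$$
\sum_ib_i\,S_i(P^\nu)^2\le K^2r_\nu^2\quad\text{for all }\nu. \tag{4.2}
$$
For large $\nu$, let $j$ be the largest index with $\nu_j\le\nu$.

In cases (A) and (B), use the summable weights $b_i=\sum_{l\ge i}2^{-\kappa(l-i)}a_l$. For $i\le j$, inequality (4.2) gives
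$$
S_i(P^\nu)\le Kr_{\nu_j}\,2^{\kappa(j-i)/2}a_j^{-1/2}=K\,2^{\kappa(j-i)/2}\,2^{-j(\alpha+\kappa)} .
$$
Hence $\sum_{i\le j}2^{i\kappa}S_i(P^\nu)\le cK2^{-j\alpha}$. Since $2^{-j\alpha}<2s_\nu$, proposition 4.1 yields $\Delta(P^\nu)=O(s_\nu)$.

In case (C), use $b_i=\sum_{l\ge1:\ i<2^{l+1}}2^{-l}a_l$, whose sum is at most $2\sum_la_l$. Put $n=2^{j+1}-1$. Then $2^{-n}<2s_\nu$, and for $i\le n$ we have $b_i\ge2^jq_{\nu_j}^2\ge2^jq_\nu^2$. By (4.2) and the Cauchy–Schwarz inequality,
$$
\sum_{i\le n}S_i(P^\nu)\le Kr_\nu\Big(\sum_{i\le n}b_i^{-1}\Big)^{1/2}\le\sqrt2\,Ks_\nu .
$$
Proposition 4.1, at level $n$, again yields $\Delta(P^\nu)=O(s_\nu)$.

Now suppose that the series diverges. Apply proposition 4.3 successively with $M=k$ and $\eta=4^{-k}$. We obtain independent triples $(\tau_k,h^k,w^k)$ and nonrandom integers $0=N_0<N_1<\cdots$ with $N_{k-1}<\tau_k\le N_k$. They satisfy
$$
|P(w^kh^k)|\ge k\,s_{\tau_k},\qquad \sum_k\frac{|P(fh^k)|}{r_{\tau_k}}<\infty\ \text{ a.s.} \tag{4.3}
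$$
for each bounded Borel $f$, because the sum has finite expectation. Put $P^{\tau_k}=(1+h^k)P$ for each $k$, and $P^\nu=P$ for all other $\nu$. Both assertions follow from (4.3). □

The same perturbations can be built into a sequence of observations.

THEOREM 4.5

In the setting of theorem 4.4, suppose that the series (4.1) diverges. Suppose also that $\nu r_\nu$ is nondecreasing, that $s_\nu\ge r_\nu$ for large $\nu$, and that
$$
\liminf_\nu\ r_\nu\,(\nu/\log\log\nu)^{1/2}>0 .
$$
Then there are random variables $X^1,X^2,\dots$, each uniform on $[0,1]^d$, whose empirical measures $P^\nu$ satisfy
$$
P^\nu(f)-P(f)=O(r_\nu)\quad\text{a.s., for each bounded Borel }f,
$$
while $\limsup_\nu\Delta(P^\nu)/s_\nu=\infty$ a.s.

If $r_\nu=(\log\log\nu/\nu)^{1/2}$ for large $\nu$, then moreover, for each such $f$,
$$
\limsup_{\nu\to\infty}\Big(\frac{\nu}{2\log\log\nu}\Big)^{1/2}\big(P^\nu(f)-P(f)\big)=(\operatorname{Var}_Pf)^{1/2}\quad\text{a.s.} \tag{4.4}
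$$

*Proof*

Take the triples in (4.3), choosing $\tau_k$ so large that
$$
\tau_k\,s_{\tau_k}\ge2N_{k-1},\qquad \tau_k\,s_{\tau_k}^2\ge1. \tag{4.5}
$$
This is possible because $\nu s_\nu^2\to\infty$. Multiply each $h^k$ by an independent fair sign, which preserves (4.3).

Conditionally on all the triples, let the $X^i$ be independent. Give $X^i$ the density $1+h^k$ if $N_{k-1}<i\le\tau_k$ for some $k$, and the density $1$ otherwise. Because of the signs, each $X^i$ is unconditionally uniform. The conditional mean of $P^\nu$ is
$$
\bar P^\nu=P+\frac1\nu\sum_km_k(\nu)\,h^kP,\qquad m_k(\nu)=\big(\min(\nu,\tau_k)-N_{k-1}\big)_+ .
$$

Fix a bounded Borel $f$. Since $r_\nu$ is nonincreasing and $\nu r_\nu$ is nondecreasing,
$$
\frac{m_k(\nu)\,r_{\tau_k}}{\nu\,r_\nu}\le1 .
$$
For fixed $k$ this ratio tends to $0$ as $\nu\to\infty$. By (4.3) and dominated convergence,
$$
\bar P^\nu(f)-P(f)=o(r_\nu)\quad\text{a.s.} \tag{4.6}
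$$
Applied to $f$ and $f^2$, (4.3) also shows that the conditional variance of $f(X^i)$ tends a.s. to $\operatorname{Var}_Pf$. If this limit is positive, Kolmogorov's law of the iterated logarithm for bounded independent variables applies conditionally. It gives (4.4) with $\bar P^\nu(f)$ in place of $P(f)$. If the limit is $0$, then $P^\nu(f)=P(f)$ a.s. Together with (4.6), this proves both assertions about a fixed $f$.

Finally, at the time $\tau=\tau_k$, (4.3) and (4.5) give
$$
|\bar P^\tau(w^k)-P(w^k)|\ge|P(w^kh^k)|-2N_{k-1}/\tau\ge(k-1)s_\tau .
$$
The conditional variance of $P^\tau(w^k)$ is at most $1/\tau\le s_\tau^2$. So $|P^\tau(w^k)-\bar P^\tau(w^k)|>ks_\tau/2$ has probability at most $4/k^2$. By the Borel–Cantelli lemma, a.s.
$$
\Delta(P^{\tau_k})\ge(k/2-1)\,s_{\tau_k}\quad\text{for all large }k.\qquad\square
$$

The table of section 1 follows from theorems 4.4 and 4.5, after finitely many terms are modified to make the sequences monotone. In its first row, the terms of (4.1) are of order $(\log\log\nu)^{1-2\beta}/(\nu\log\nu)$. In the other two rows they are of order $(\log\log\nu)^{1-\beta}/(\nu\log\nu)$.

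The distribution $P$ enters the sufficiency part of theorem 4.4 only through the bound on $P(C^+\setminus C^-)$. That part therefore holds for every $P$ on the cube with a bounded density in cases (A) and (C), and for every $P$ on the cube in case (B). For other bicompact classes of continuity sets, theorem 3.4 reduces the search for the guaranteed rates to a nonrandom problem of approximation.
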